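\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\NE}{\mathbb{NE}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{\underline{Step #1:}}}

\title{Pairwise Comparison Dynamics in Contractive Games: How Unequal Can the Revision Rates Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pairwise comparison dynamics in which an agent's revision rate depends on its current strategy. Kara and Martins proved that the Nash equilibria of a contractive game are globally asymptotically stable if each population has either two strategies or sufficiently similar rates. We determine when a restriction on the rates is needed. First, for nondecreasing comparison functions, stability holds for all rates and all weighted contractive games if and only if every population has two strategies or there is a single population with three. Second, for the Smith protocol and one population with $n\geq4$ strategies, the threshold on the ratio of the rates that guarantees stability in all contractive games is $1+\Theta(n^{-1/3})$. Third, for any numbers of populations and strategies, no restriction is needed if the game is a small Lipschitz perturbation of one with a smooth, strongly concave potential. The admissible perturbation is explicit and independent of the rates, although exponentially small in the dimension.
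\end{abstract}

\section{Introduction}

This article concerns large populations of agents who repeatedly compare the payoff of their strategy with the alternatives and sometimes switch to a better one. How often an agent may do so can depend on the strategy it holds, as when a supplier can be changed only after its product fails. We ask how much these revision rates can differ before the populations cease to approach a Nash equilibrium.

\subsection{Overview Of The Setting}
We work with the deterministic mean dynamics of population games~\cite{San10} and the \emph{rate-modified pairwise comparison} \textbf{(RM-PC)} protocols of Kara and Martins~\cite{KM}. The property of interest is \emph{global asymptotic stability} \textbf{(GAS)} of the Nash equilibria set, meaning that the set is Lyapunov stable and attracts every solution.

\subsection{Existing Work For Unequal Revision Rates}
For equal rates, Hofbauer and Sandholm~\cite{HS09} proved GAS in contractive games, extending work of Smith~\cite{Smith}. Fox and Shamma~\cite{FS} recast the argument as $\delta$-passivity, which also accommodates dynamic payoff mechanisms and weighted contractive games~\cite{AM}.

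The main theorem of~\cite{KM} states that an RM-PC protocol is $\delta$-passive if it has two strategies, or if the ratio of its largest rate to its smallest is below a constant $\bar\lambda_\phi(n)$. GAS follows. For the Smith protocol, \cite{KM} computes this constant numerically for $n\le10$, obtaining about $9.44$ for $n=3$, and proves that it is at least $(n-1)/(n-2)$. Whether the condition can be weakened is left open there.

For potential games, convergence holds at all rates~\cite{San01,San10b}. In the other direction, \cite{KMA} notes, citing \cite[Exercise~7.2.10]{San10}, that general pairwise comparison protocols need not be stable in strictly contractive games. That class is much larger than RM-PC, since its switching rates may depend on the whole payoff vector.

\subsection{Objectives And Main Contributions}
We study GAS directly, and so are not confined to $\delta$-passive protocols.
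\begin{itemize}
\item Theorem~\ref{thm:class} removes the condition on the rates for one population with three strategies and nondecreasing comparison functions. It also shows that, besides the two-strategy case of~\cite{KM}, this is the only case in which the condition can be removed for all contractive games.
\item Theorem~\ref{thm:smith} determines the order of the stability threshold for one population using the Smith protocol. Rates that differ by a factor $1+O(n^{-1/3})$ can prevent convergence in a zero-sum game, and the exponent is sharp.
\item Theorem~\ref{thm:margin} gives a dissipation inequality that holds for all rates and in every dimension. It yields GAS in an explicit, rate-independent neighborhood of each game with a smooth, strongly concave potential.
\end{itemize}

\noindent\textbf{Earlier Ideas That We Use:} The three-strategy result rests on Bendixson's criterion and Poincar\'e--Bendixson theory, which are standard in evolutionary games~\cite{HSig}. One of our counterexamples adapts the ``feeble twin'' introduced in~\cite{HS11} to make dominated strategies survive. That non-integrable protocols can cycle in contractive games was observed in~\cite{HS09}. Theorem~\ref{thm:margin} is related to path-length bounds for products of relaxed projections~\cite{GT}, and to~\cite{COP}, which proves convergence to approximate equilibria in finite near-potential games.

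\section{Framework Description}

Population $r\in\{1,\dots,\rho\}$ has unit mass and $n^r\geq2$ strategies, and its state $x^r$ lies in the unit simplex $\X^r\subset\R^{n^r}$. Let $\X=\X^1\times\dots\times\X^\rho$ and $n=n^1+\dots+n^\rho$. The payoff vector is $p\in\R^n$. We write $e_i$ for coordinate vectors and $|\cdot|$ for the Euclidean norm, and we omit $r$ when possible.

\begin{Definition}\textbf{(RM-PC protocol \cite{KM})}
Agents of population $r$ switch from $i$ to $j$ at rate $\lambda^r_i\phi^r_j(p^r_j-p^r_i)$. The \emph{revision rates} $\lambda_i^r$ are positive. The \emph{comparison functions} $\phi_j^r$ are Lipschitz, positive on $(0,\infty)$ and zero elsewhere. The choice $\phi^r_j=[\cdot]_+$ is the \emph{RM-Smith} protocol.
\end{Definition}

We have absorbed the normalization constant of~\cite{KM} into $\lambda^r$, which leaves the ratio $\lambda_R^r:=\max_{i,j}\lambda^r_i/\lambda^r_j$ unchanged. The state obeys $\dot x=\V(x,p)$, where
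\begin{equation}\label{eq:edm}
\V^r(x,p)=\sum_{i\neq j}\lambda^r_ix^r_i\,\phi^r_j(p^r_j-p^r_i)\,(e_j-e_i).
\end{equation}
A \emph{game} is a continuously differentiable map $\F:\X\to\R^n$. Unless stated otherwise, the loop is closed by $p=\F(x)$.

Within each population, set
\[
\psi_j(s)=\int_0^s\phi_j,\qquad \gamma_i(p)=\sum_j\psi_j(p_j-p_i).
\]
The storage function of~\cite{KM} is $\Sx(x,p)=\sum_{r,i}\lambda_i^rx_i^r\gamma_i^r(p^r)$. Direct differentiation gives, for any rates,
\begin{equation}\label{eq:Sdot}
\nabla_p\Sx=\V,\qquad \dot\Sx=\sum_{r,i}\lambda^r_i\gamma^r_i\dot x^r_i+\dot x^T\dot p .
\end{equation}

\section{Nash Stationarity, Contractivity And Problem Formulation}

\subsection{Equilibria And Classes Of Games}
Pairwise comparison protocols are \emph{Nash stationary}: $\V(x,p)=0$ if and only if $x$ maximizes $y^Tp$ over $y\in\X$ \cite[Theorem~1]{San10b}. The rest points of the closed loop therefore form the Nash equilibria set $\NE(\F)$. The function $\Sx(x,\F(x))$ vanishes on this set.

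A game is \emph{weighted contractive} if, for some weights $w^r>0$,
\begin{equation}\label{eq:contr}
\sum_r w^r(x^r-y^r)^T\big(\F^r(x)-\F^r(y)\big)\leq0,\quad x,y\in\X .
\end{equation}
It is \emph{contractive} if this holds with unit weights, in which case $\NE(\F)$ is nonempty, compact and convex~\cite{HS09}. It is \emph{strongly contractive} if, with unit weights, the sum is at most $-\eta|x-y|^2$ for some $\eta>0$. The equilibrium is then unique. We call an affine game \emph{zero-sum} if the sum with unit weights is identically zero.

\subsection{The Known Condition}
For a population with $n$ strategies, let
\begin{equation}\label{eq:bar}
\bar\lambda_\phi(n)=\inf_{k,p}\frac{\gamma_k(p)\sum_i\phi_i(p_i-p_k)}{\sum_i\phi_i(p_i-p_k)\gamma_i(p)},
\end{equation}
where $(k,p)$ ranges over the pairs with nonzero denominator.

\begin{proposition}\label{prop:KM}\textbf{(\cite[Theorems 1 and 2]{KM})}
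Suppose that each population has $n^r=2$ or $\lambda_R^r<\bar\lambda_{\phi^r}(n^r)$. Then the protocols are $\delta$-passive, and $\NE(\F)$ is GAS for every weighted contractive game $\F$.
\end{proposition}

\subsection{Problem Formulation}
We address three questions.
\begin{itemize}
\item[i)] For which $(n^1,\dots,n^\rho)$ does GAS in weighted contractive games hold at all rates?
\item[ii)] When a restriction is needed, how large can $\lambda_R$ be?
\item[iii)] In arbitrary dimension, is there an open set of games for which the rates are irrelevant to GAS?
\end{itemize}

\section{Main Results}

\subsection{When Arbitrary Revision Rates Are Admissible}

\begin{theorem}\label{thm:class}
Fix $n^1,\dots,n^\rho\geq2$ and nondecreasing comparison functions. The following are equivalent.
\begin{itemize}
\item[(a)] $\NE(\F)$ is GAS for all positive revision rates and every weighted contractive game $\F$.
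\item[(b)] Either $n^r=2$ for every $r$, or $\rho=1$ and $n^1=3$.
\end{itemize}
If (b) fails, then for any comparison functions, monotone or not, there are rates and a smooth, strongly contractive game for which some solution stays bounded away from the equilibrium. The game can be taken affine if some $n^r\geq4$.
\end{theorem}

The proof is in Appendices~\ref{app:suff} and~\ref{app:nec}. The counterexamples contain a dominated strategy with a very high revision rate. Almost nobody holds it, but agents passing through it amplify an oscillation among the other strategies.

\begin{Remark}\textbf{(Comparison for three strategies)}
For one population with three strategies and a memoryless game, Theorem~\ref{thm:class} replaces the RM-Smith bound $9.44$ by infinity. It also covers the protocol $\phi_1=[\cdot]_+^2$, $\phi_2=\phi_3=[\cdot]_+$ of \cite[Counterexample~1]{KM}, which is Lipschitz on the bounded payoff range. There $\bar\lambda_\phi(3)=1$, so Proposition~\ref{prop:KM} admits no unequal rates.
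\end{Remark}

\subsection{The Threshold For RM-Smith}
Consider one population with $n$ strategies under RM-Smith, and write $\bar\lambda(n)$ for the constant~\eqref{eq:bar}. Let $\Lambda(n)$ be the supremum of all $\Lambda$ such that $\lambda_R<\Lambda$ implies GAS of $\NE(\F)$ in every contractive game.

\begin{theorem}\label{thm:smith}
We have $\Lambda(2)=\Lambda(3)=\infty$. There is an absolute constant $C$ such that, for all $n\geq4$,
\begin{equation}\label{eq:law}
\frac{1}{1-(3n)^{-1/3}}\leq\bar\lambda(n)\leq\Lambda(n)\leq1+Cn^{-1/3}.
\end{equation}
For all large $n$, there are a zero-sum game and rates taking only two values, with $\lambda_R\le 1+Cn^{-1/3}$, for which some solution stays bounded away from $\NE(\F)$.
\end{theorem}

The proof is in Appendix~\ref{app:smith}.

\begin{Remark}
The first inequality in~\eqref{eq:law} improves on $(n-1)/(n-2)$ for every $n\geq4$. Since it bounds $\bar\lambda$, it also applies to the multi-population and dynamic-payoff theorems of~\cite{KM}. The last inequality shows that no method can improve its order, even for one population and an affine game.
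\end{Remark}

\subsection{A Stability Margin That Is Independent Of The Rates}
Let $f:\R^n\to\R$ be $\mu$-strongly concave with $L$-Lipschitz gradient, where $0<\mu\le L$. Define
\begin{equation}\label{eq:K}
m=n-\rho,\qquad M=4\sqrt{nL/\mu},\qquad K=\frac{M^m}{\sqrt{\mu L}}.
\end{equation}

\begin{theorem}\label{thm:margin}
There is a continuous $\Phi:\X\times\R^n\to\R_{\geq0}$, depending only on $f$ and the strategy sets, with the following property. Take any RM-PC protocols with any rates. Let $\dot x=\V(x,p)$ with $p=\nabla f(x)+g$, where $g(\cdot)$ is locally absolutely continuous. Then, for all $t\ge0$,
\begin{equation}\label{eq:diss}
\Phi(x,g)\Big|_0^t\leq\int_0^t\big(K|\dot g|-|\dot x|\big).
\end{equation}
Consequently, the following hold whenever $0\le\ell<1/K$.
\begin{itemize}
\item[(i)] If $\F$ is a game and $\F-\nabla f$ is $\ell$-Lipschitz on $\X$, then $\F$ has a unique Nash equilibrium, and it is GAS.
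\item[(ii)] If $\int_0^t(|\dot g|-\ell|\dot x|)$ is bounded above in $t$, then $(x,p)$ converges, and the limit of $x$ is a best response to the limit of $p$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:margin}. The game in (i) need not have a potential, and (ii) lets a dynamic mechanism generate the perturbation. By Theorem~\ref{thm:class}, strong contractivity alone cannot replace the hypothesis of (i).

\section{Conclusions And Future Directions}
For nondecreasing comparison functions, we have identified the population structures in which weighted contractivity ensures GAS at all rates. We have also found the order of the single-population threshold for RM-Smith, and an open set of games in each dimension where no threshold is needed.

\noindent\textbf{Future Direction 1:} Our three-strategy proof uses monotonicity of the comparison functions. We do not know whether it can be dropped.

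\noindent\textbf{Future Direction 2:} We have not determined $\Lambda(4)$ or the best constant in~\eqref{eq:law}, and we do not claim that the margin $1/K$ is optimal.

\appendices

\section{Proof Of Theorem~\ref{thm:class}: Sufficiency}\label{app:suff}

Proposition~\ref{prop:KM} covers the case in which all $n^r=2$. Let $\rho=1$ and $n=3$, so that $\F$ is contractive. With $\phi_{ij}=\lambda_i\phi_j$ and $d_{ij}=e_j-e_i$, put
\begin{align*}
v(x)&=\sum_{i\ne j}x_i\,\phi_{ij}\big(d_{ij}^T\F(x)\big)\,d_{ij},\\
\sigma(x)&=\sum_{i\neq j}\phi_{ij}\big(d_{ij}^T\F(x)\big).
\end{align*}
The closed loop is $\dot x=v(x)$. Extend $v$ and $\sigma$ to the plane of the triangle $\X$ by composing with the nearest-point projection onto $\X$. Both remain Lipschitz.

\step{i} \emph{A flux inequality.} If the $\phi_{ij}$ are smooth and nondecreasing, the planar divergence of $v$ on $\X$ is
\[
\sum_{i\ne j}\big(-\phi_{ij}+x_i\,\phi_{ij}'\;d_{ij}^TD\F(x)\,d_{ij}\big)\leq-\sigma(x),
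\]
by contractivity. Let $\Gamma\subset\X$ be a piecewise $C^1$ Jordan curve with interior $D$. By Green's theorem, the outward flux of $v$ through $\Gamma$ is at most $-\int_D\sigma$. Mollifying the $\phi_{ij}$ preserves monotonicity and converges uniformly, so this holds without smoothness. In particular, if $\Gamma$ consists of an orbit arc and a straight segment $I$, possibly a point, then
\begin{equation}\label{eq:flux}
\int_D\sigma\leq\int_I|v| .
\end{equation}

\step{ii} \emph{A flow box.} Let $y\in\X\setminus\NE(\F)$, so that $v(y)\ne0$ and $\sigma(y)>0$. Take a short open segment $\Sigma$ centered at $y$ and transversal to $v$. For small $\delta>0$, the flow identifies $\Sigma\times(-\delta,\delta)$ homeomorphically with an open set $B$. We may assume that $\sigma>0$ on $B$ and that $B$ is at positive distance from $\NE(\F)$.

Let $\Sigma_0$ be the closed middle third of $\Sigma$, and let $B_\pm$ be the open sets swept out by the two outer thirds. Put $\kappa=\min_\pm\int_{B_\pm}\sigma>0$. Suppose that a curve $\Gamma$ as in~\eqref{eq:flux} meets $B$ exactly in
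\[
\big(\{b\}\times(-\delta,0]\big)\cup\big([a,b]\times\{0\}\big)\cup\big(\{a\}\times[0,\delta)\big)
\]
for some $a,b\in\Sigma_0$, possibly equal. Then $B\setminus\Gamma$ has two components, one containing $B_+$ and the other $B_-$. One of them lies in $D$, because $\Gamma=\partial D$. Hence
\begin{equation}\label{eq:kappa}
\kappa\leq\int_I|v| .
\end{equation}

\step{iii} \emph{Attractivity.} Let $\Sigma_1\subset\Sigma_0$ be an open segment centered at $y$, of length less than $\kappa/\max|v|$. Suppose that a trajectory in $\X$ meets $\Sigma_1$ at two different times. Successive crossings of a transversal by a planar trajectory are monotone along the transversal. So two consecutive crossings $a,b$ of $\Sigma$ both lie in $\Sigma_1$. The arc between them, closed by $I=[a,b]$, contradicts~\eqref{eq:kappa}.

Each trajectory thus meets $\Sigma_1$ at most once, and $y$ is not an $\omega$-limit point. Since $y$ was arbitrary, every solution approaches $\NE(\F)$.

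\step{iv} \emph{Lyapunov stability.} If stability fails, there are trajectories whose initial points approach $\NE(\F)$ and which pass through points $y_k\to y\notin\NE(\F)$. Build the box at $y$ on the segment $\Sigma_1$ of Step~iii, redefining $B$, $\Sigma_0$ and $\kappa$ accordingly. Each trajectory now traverses $B$ at most once.

Let $N_\eta$ be the set of points of $\X$ within distance $\eta$ of $\NE(\F)$. It is closed and convex, and it misses $B$ for small $\eta$. For large $k$, the $k$-th trajectory starts in $N_\eta$, crosses $\Sigma_0$ and, by Step~iii, returns to $N_\eta$. Close the excursion from $N_\eta$ that contains $y_k$ by the chord $I\subset N_\eta$ joining its ends. This gives a Jordan curve to which~\eqref{eq:kappa} applies, with $a=b$. Since $v$ vanishes on $\NE(\F)$, we get $\kappa\leq\sqrt2\,\mathrm{Lip}(v)\,\eta$, which is false for small $\eta$. $\blacksquare$

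\section{Proof Of Theorem~\ref{thm:class}: Necessity}\label{app:nec}

The next lemma is used here and in Appendix~\ref{app:smith}.

\begin{lemma}\label{lem:barrier}
Let $E:[0,\infty)\to\R$ be continuous, with $E(0)\geq h>h'$. Suppose that whenever $E(t_0)=h$, there is $t_1>t_0$ with $E>h'$ on $[t_0,t_1]$ and $E(t_1)>h$. Then $E>h'$ at all times.
\end{lemma}
\begin{IEEEproof}
If $E(t)\le h'$, let $t_0$ be the last time before $t$ at which $E=h$. Both $t_1\geq t$ and $t_1<t$ are then impossible.
\end{IEEEproof}

If (b) fails, then after relabeling we are in one of two cases. In each we designate some \emph{core} strategies.
\begin{itemize}
\item Case A: $n^1\geq4$. The core consists of strategies $1,2,3$ of population 1.
\item Case B: $n^1=3$ and $\rho\geq2$. The core consists of strategies $1,2$ of populations 1 and 2.
\end{itemize}
One more strategy of population 1 is called the \emph{relay} and is labeled $0$. Indices without a superscript refer to population 1.

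The core states form a triangle or a square, with barycenter $\xi^*$ and two-dimensional tangent space $Z$. Let $J$ be a quarter turn on $Z$, extended by zero on $Z^\perp$. It is skew-symmetric. Its orientation is chosen in Step~iii.

\step{i} \emph{The game.} Let $x_c$ collect the core coordinates of $x$, and put $\xi=x_c+x_0e_1$. The core payoff vector $q$ and the relay payoff $p_0$ are
\begin{equation}\label{eq:game1}
q=(\omega J-I)(\xi-\xi^*),\qquad p_0=q_1-\chi(q)-\beta x_0 .
\end{equation}
Here $\omega>0$, and $\chi$ is a smooth Lipschitz function with positive infimum. Both are chosen below. Let $l$ be a Lipschitz constant of $\xi\mapsto\chi(q)$, and set $\beta=1+l^2/2$. Every remaining strategy has payoff $-P$ minus its own mass, where $P$ exceeds the absolute values of all payoffs in~\eqref{eq:game1} on $\X$.

For the increments between two states, the core and the relay contribute to $\Delta x^T\Delta p$ the amount
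\[
-|\Delta\xi|^2-\Delta x_0\Delta\chi-\beta(\Delta x_0)^2\leq-\tfrac12|\Delta\xi|^2-(\Delta x_0)^2 .
\]
The game is therefore strongly contractive. Its equilibrium has $\xi=\xi^*$, $x_0=0$ and $q=0$.

In the populations that meet the core, the remaining strategies stay unused if they start unused. We consider only such solutions, for which $q\in Z$. The other populations have no effect on the core.

\step{ii} \emph{A planar model.} Let $\V_c$ and $\Sx_c$ be the vector field and storage function of the core alone. On $Z$, define $H(q)=\Sx_c(\xi^*,q)$. Then $\nabla H=\V_c(\xi^*,q)$, and $q^T\nabla H>0$ for $q\neq0$.

Fix $h>0$ below the minimum of $H$ on the unit circle when all core rates equal $1$. For any core rates that are at least $1$, the level set $\Gamma=\{H=h\}$ is a closed $C^1$ curve in the open unit disc. It is a periodic orbit of $q'=J\nabla H$. Let $T$ be its period.

For $p_0<q_1$, define
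\begin{align*}
\pi&=\frac{\sum_j\phi_j(q_j-p_0)e_j}{\sum_j\phi_j(q_j-p_0)},\\
U(\xi,q,p_0)&=\sum_k\lambda_k\xi_k\,\phi_0(p_0-q_k)\,(\pi-e_k),
\end{align*}
with sums over the core strategies of population 1. Thus $U$ is the net flow caused by agents who enter the relay and leave it at once. Write $U^*(q)=U(\xi^*,q,q_1-\chi(q))$.

\step{iii} We choose the core rates, $J$ and $\chi$ so that the following holds.
\begin{itemize}
\item[(P)] $U^*\neq0$ somewhere on $\Gamma$. In a neighborhood of $\Gamma$, $\nabla H^TJU^*>0$ wherever $U^*\neq0$.
\end{itemize}

\underline{Case A:} Let $\lambda_1=\lambda_3=1$, and put $m_j=\max_\Gamma(q_1-q_j)>0$ for $j=2,3$. On $\Gamma$ we have $\lambda_2\psi_1(q_1-q_2)\le3h$, so $m_2\to0$ as $\lambda_2\to\infty$. The point of $\Gamma$ with $q_1=q_2>q_3$ does not depend on $\lambda_2$. We can therefore fix $\lambda_2\geq1$ with $m_2<m_3$.

At a maximizer of $q_1-q_3$ on $\Gamma$, the vector $\nabla H$ is parallel to $e_1-e_3$, so the net flow into strategy 2 is zero. This flow would be positive if $q_2\geq q_1$ and negative if $q_2\leq q_3$. Hence $q_1>q_2>q_3$. Evaluating $\pi$ at $p_0=q_1-m_3=q_3$, we get
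\[
\nabla H=\alpha_1(\pi-e_3)+\alpha_2(e_1-e_2),\qquad\alpha_1,\alpha_2>0,
\]
and $\pi-e_3=e_1-e_3-\pi_2(e_1-e_2)$. Therefore
\[
\nabla H^TJ(\pi-e_3)=\alpha_2\,(e_1-e_2)^TJ(e_1-e_3).
\]
Orient $J$ to make this positive.

Take $\chi$ to be a constant in $(m_2,m_3)$ close to $m_3$. By continuity and compactness, $\nabla H^TJ(\pi-e_3)>0$ at all $q$ near $\Gamma$ with $q_1-q_3\geq\chi$, where now $p_0=q_1-\chi$. Near $\Gamma$ only strategy 3 can feed the relay, so
\[
U^*=\tfrac13\phi_0(q_1-\chi-q_3)(\pi-e_3).
\]
This gives (P), and the game is affine.

\underline{Case B:} Let all core rates be $1$. Put $d^r=e^r_1-e^r_2$, and orient $J$ so that $(d^2)^TJd^1>0$. Pick $q^\circ\in\Gamma$ and a small ball around it on which $q^Td^1$ and $q^Td^2$ are positive. Let $\chi=2$ outside this ball, with $0<\chi(q^\circ)<(q^\circ)^Td^1$.

Near $\Gamma$ we then have $U^*=a(q)d^1$, where $a\geq0$ vanishes outside the ball and $a(q^\circ)>0$. In the ball, $\nabla H=\alpha_1d^1+\alpha_2d^2$ with $\alpha_2>0$. This gives (P).

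\step{iv} \emph{Choice of $\omega$.} The planar system
\begin{equation}\label{eq:limit}
q'=J(\nabla H+U^*)
\end{equation}
is locally Lipschitz with linear growth, and $H'=\nabla H^TJU^*$ along it. By (P), a solution starting on $\Gamma$ satisfies $H\geq h$ thereafter, and it cannot return to $\Gamma$ after leaving. It cannot stay on $\Gamma$ throughout $[0,T]$, since it would then traverse all of $\Gamma$ with $U^*=0$. Hence every solution from $\Gamma$ satisfies
\begin{equation}\label{eq:gain}
H>h/2\ \text{ on }[0,T],\qquad H>h\ \text{ at time }T .
\end{equation}
By compactness of $\Gamma$, these inequalities hold with a uniform margin.

Next consider the reduced system
\begin{equation}\label{eq:reduced}
\dot\xi=\V_c(\xi,q)+U\big(\xi,q,q_1-\chi(q)\big).
\end{equation}
In the time $\tau=\omega t$ we have $dq/d\tau=(J-I/\omega)\dot\xi$, and $|\xi-\xi^*|\leq|q|/\omega$. As $\omega\to\infty$, this vector field converges locally uniformly to that of~\eqref{eq:limit}. Fix $\omega$ so large that the solutions of~\eqref{eq:reduced} from $\Gamma$ are interior core states for $\tau\in[0,T]$ and satisfy~\eqref{eq:gain}. The game is now fixed.

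\step{v} \emph{Choice of $\lambda_0$.} In the full system, $\dot x_0=A-\lambda_0x_0D$, where
\[
A=\sum_k\lambda_kx_k\phi_0(p_0-q_k),\qquad D=\sum_j\phi_j(q_j-p_0).
\]
Both are continuous functions of the state that do not involve $\lambda_0$, and $D\geq\phi_1(\chi+\beta x_0)>0$. The set $\{\lambda_0x_0\leq\max A/\min D\}$ is thus forward invariant. On it, $x_0=O(1/\lambda_0)$ and $\dot x$ is bounded independently of $\lambda_0$.

The flow from the relay into the core is $\lambda_0x_0D\pi=(A-\dot x_0)\pi$. Hence
\[
\dot\xi=\V_c(x_c,q)+U(x_c,q,p_0)+(e_1-\pi)\dot x_0 .
\]
The first two terms differ from~\eqref{eq:reduced} by $O(1/\lambda_0)$. The vector $\pi$ is Lipschitz in time, uniformly in $\lambda_0$. Integration by parts therefore shows that the integral of the last term over any subinterval of $[0,T/\omega]$ is $O(1/\lambda_0)$.

By Gronwall's inequality, for large $\lambda_0$, every solution in the invariant set that starts with $q\in\Gamma$ satisfies~\eqref{eq:gain} in the time $\tau$. Start with $x_0=0$ and $q\in\Gamma$. Lemma~\ref{lem:barrier} gives $H>h/2$ forever, whereas $H=0$ at the equilibrium. $\blacksquare$

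\section{Proof Of Theorem~\ref{thm:smith}}\label{app:smith}

Theorem~\ref{thm:class} gives $\Lambda(2)=\Lambda(3)=\infty$, and $\Lambda(n)<\infty$ for $n\geq4$. Proposition~\ref{prop:KM} gives $\bar\lambda\leq\Lambda$. It remains to prove the first inequality in~\eqref{eq:law} and to construct the zero-sum game for large $n$.

\subsection{The Lower Bound}
The ratio in~\eqref{eq:bar} is invariant under translation and positive scaling of $p$. We may therefore assume $p_k=0$ and $\max_ip_i=1$. Let $t_i=[p_i]_+$, $A=\sum_it_i$ and $B=\sum_it_i^2\geq1$. The ratio equals $AB/(2\sum_it_i\gamma_i)$.

Since $t_j^2-[t_j-t_i]_+^2\geq t_j\min(t_i,t_j)$,
\[
AB-2\sum_it_i\gamma_i\geq Q:=\sum_{i,j}t_it_j\min(t_i,t_j)=\int_0^1G^2,
\]
where $G(s)=\sum_{i:t_i>s}t_i$. From $\int_0^1G=B$ we get $Q\geq B^2$. From $G(s)\geq[A-ns]_+$ and $A\le n$ we get $Q\geq A^3/(3n)$. Thus
\[
Q^3\geq \frac{B^4A^3}{3n}\geq\frac{(AB)^3}{3n},
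\]
and the ratio is at least $1/(1-(3n)^{-1/3})$.

\subsection{The Upper Bound}

\step{i} \emph{The game.} Let $N=\lfloor n/2\rfloor-1$ and $\omega=N^{1/3}$. We use two strategies $1,2$ and two groups $A,B$ of $N$ strategies each, with total masses $x_A,x_B$. The rate is $1+\varepsilon$ in group $A$ and $1$ elsewhere. Strategies in a group share a payoff. Writing $u=(p_1,p_2)$, set
\begin{align*}
u_1&=-\omega(x_2-\tfrac14)-x_A/\omega,& p_A&=(s-1)/\omega^2,\\
u_2&=\omega(x_1-\tfrac14)+x_A/\omega,& p_B&=0,
\end{align*}
where $s=u_1+u_2=\omega(x_1-x_2)$. If $n$ is odd, the last strategy has a constant payoff below all others and is never used.

The game is affine, and direct expansion gives $\Delta x^T\Delta p=0$, so it is zero-sum. In particular $\dot x^T\dot p=0$ in~\eqref{eq:Sdot}.

We will show that $u$ revolves around a point. In each revolution, mass moves to the faster group when this raises $\Sx$ the most, and moves back when that lowers $\Sx$ the least. Put $\delta=\varepsilon+1/\omega$. Below, $c,C>0$ and all implied constants are absolute, and $\delta$ is smaller than a suitable absolute constant.

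\step{ii} \emph{Estimates.} The state $x^\circ$ with $(x_1,x_2,x_A,x_B)=(\frac14,\frac14,0,\frac12)$ has payoffs $(0,0,-\omega^{-2},0)$. The zero-sum property gives $(x-x^\circ)^Tp=-x_A/\omega^2\leq0$. Since $2\Sx\geq\sum_ix_i(\max_jp_j-p_i)^2$, we obtain
\begin{align}
\sqrt{2\Sx}&\geq\max_jp_j-x^Tp\nonumber\\
&\geq\max_jp_j-(x^\circ)^Tp\geq\tfrac14\max(|u_1|,|u_2|).\label{eq:ubound}
\end{align}

We now work in the region $\frac15\leq\Sx\leq1$. There $u=O(1)$, so $p_A=O(\omega^{-2})$ and
\begin{equation}\label{eq:masses}
x_1,x_2=\tfrac14+O(1/\omega),\qquad x_A+x_B=\tfrac12+O(1/\omega).
\end{equation}
Because $x_j\gamma_j\leq\Sx$, we have $\gamma_1,\gamma_2=O(1)$. Because $Np_A^2=O(1/\omega)$, we have
\[
\gamma_A,\gamma_B=\gamma+O(1/\omega),\qquad \gamma:=\tfrac12\big([u_1]_+^2+[u_2]_+^2\big).
\]
Consequently
\begin{align}
\Sx&=\tfrac12\gamma+\tfrac18(u_1-u_2)^2+W+O(\delta),\label{eq:Sexp}\\
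W&:=\frac N2\sum_{j=1,2}x_j\big([-u_j]_+^2+[p_A-u_j]_+^2\big)\leq \Sx\le1.\nonumber
\end{align}

Let $v=(\dot x_1,\dot x_2)$ and $w=1+|v|$. For $j=1,2$,
\[
\dot x_j=-Nx_j\big([-u_j]_++[p_A-u_j]_+\big)+O(1).
\]
The total flow from $\{1,2\}$ to the groups is therefore $O(w)$, and $W=O(w^2/N)$. Since $W\le1$, it follows that
\begin{equation}\label{eq:W}
W\leq\sqrt W=O(w/\sqrt N).
\end{equation}

The net flow from $B$ to $A$ is $\omega b$, where
\[
b=x_B[s-1]_+-(1+\varepsilon)x_A[1-s]_+ .
\]
Let a prime denote differentiation in $\tau=\omega t$. Then $x_1',x_2'=O(w/\omega)$, and
\begin{equation}\label{eq:scaled}
x_A'=b+O(w/\omega),\qquad u'=(-v_2,v_1)+O(w/\omega).
\end{equation}
Define $E=\Sx-\frac38\varepsilon x_A$. Substituting $x_B'=-x_A'-x_1'-x_2'$ into~\eqref{eq:Sdot} gives
\begin{equation}\label{eq:Eprime}
E'=\varepsilon\big(\gamma-\tfrac38\big)b+O(w/\omega).
\end{equation}

\step{iii} \emph{Rotation.} Let $\tilde\Sx(z)$ be $\Sx$ with $(p_1,p_2)$ replaced by $z$ and with $x,p_A,p_B$ frozen. It is convex, and $\nabla\tilde\Sx(u)=v$ by~\eqref{eq:Sdot}. On any fixed compact subset of the open positive quadrant,
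\[
\tilde\Sx=H+O(\delta),\quad H(z):=\tfrac18(z_1+z_2)^2+\tfrac14(z_1-z_2)^2 .
\]
On the disc of radius $\frac18$ about $u^\circ=(\frac14,\frac14)$ we have $H<0.07$, and hence $\tilde\Sx\leq\frac1{10}$. So $u$ lies outside this disc, and convexity gives $v^T(u-z)\geq\frac1{10}$ for every $z$ in it. Minimizing over $z$ yields $v^T(u-u^\circ)\geq w/10$. By~\eqref{eq:scaled}, the polar angle $\theta$ of $u-u^\circ$ satisfies
\begin{equation}\label{eq:theta}
cw\leq\theta'\leq Cw .
\end{equation}

Suppose that $E=\frac14$ at some instant. While the solution remains in the region and $\theta$ has grown by at most $2\pi$, \eqref{eq:theta} gives $\int w\,d\tau=O(1)$. Then~\eqref{eq:Eprime} gives
\begin{equation}\label{eq:level}
E=\tfrac14+O(\delta),\qquad\Sx=\tfrac14+O(\delta).
\end{equation}
The solution thus stays in the region and completes a revolution in $\tau$-time $O(1)$. All integrals below are over this revolution.

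\step{iv} \emph{The gain per revolution.} From $W\leq1$ we have $u_j\geq-O(N^{-1/2})$. So $\gamma=\frac12|u|^2+O(1/N)$, and \eqref{eq:Sexp} becomes $\Sx=\gamma-\frac18s^2+W+O(\delta)$. By~\eqref{eq:level},
\[
\gamma-\tfrac38=\tfrac18(s^2-1)-W+O(\delta).
\]
Now $b(s-1)\geq0$, $|b|\leq|s-1|$ and $s+1\geq\frac12$, so $(s^2-1)b\geq b^2/2$. Integrating~\eqref{eq:Eprime} and using~\eqref{eq:W}, we find that the change of $E$ satisfies
\begin{equation}\label{eq:DE}
\Delta E\geq\frac{\varepsilon}{16}\mathcal Q-C\Big(\varepsilon^2+\frac1\omega\Big),\qquad \mathcal Q:=\int b^2\,d\tau .
\end{equation}

\step{v} \emph{A lower bound on $\mathcal Q$.} Along the arc $\{H=\frac14\}$ in the open positive quadrant, $z_1+z_2$ ranges over $(\sqrt{2/3},\sqrt2]$. Fix two nondegenerate compact subarcs, with $z_1+z_2\geq1.2$ on the first and $z_1+z_2\leq0.9$ on the second.

Consider a ray from $u^\circ$ through either subarc. Along it, $H$ crosses the level $\frac14$ transversally. The function $\tilde\Sx$ is convex on the ray, is at most $\frac1{10}$ at $u^\circ$, and equals $H+O(\delta)$ near the crossing. By~\eqref{eq:level}, whenever $u$ is on this ray it is within $O(\delta)$ of the subarc. There $w=O(1)$, so by~\eqref{eq:theta} the solution spends $\tau$-time at least $c$ near each subarc.

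Near the first subarc $|b|\geq x_B/20$, and near the second $|b|\geq x_A/20$. Hence $x_B\leq C\sqrt{\mathcal Q}$ at some instant, and $x_A\leq C\sqrt{\mathcal Q}$ at another. By~\eqref{eq:scaled} and the Cauchy--Schwarz inequality, $x_A$ changes by at most $C\sqrt{\mathcal Q}+O(1/\omega)$ between them. Then~\eqref{eq:masses} gives $\frac12\leq C\sqrt{\mathcal Q}+O(1/\omega)$, so $\mathcal Q\geq c$.

\step{vi} \emph{Conclusion.} By~\eqref{eq:DE}, $\Delta E\geq c\varepsilon-C(\varepsilon^2+1/\omega)$. With these constants, take $\varepsilon=2C/(c\omega)=O(n^{-1/3})$. For large $n$, $\delta$ is small and $\Delta E>0$. Also, $E>\frac15$ during the revolution by~\eqref{eq:level}.

At the state $x_1=1$ we have $u_2=3\omega/4$, so $E=\Sx>\frac14$ by~\eqref{eq:ubound}. By Lemma~\ref{lem:barrier}, the solution from this state has $\Sx\geq E>\frac15$ forever. Since $\Sx(x,\F(x))$ is continuous and vanishes on $\NE(\F)$, that solution stays bounded away from $\NE(\F)$. $\blacksquare$

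\section{Proof Of Theorem~\ref{thm:margin}}\label{app:margin}

Call $d=e_j^r-e_i^r$, with $i\neq j$, a \emph{direction}. By~\eqref{eq:edm},
\begin{equation}\label{eq:cone}
\dot x=\sum_da_d\,d,\quad a_d\geq0,\quad a_d=0\text{ unless }d^Tp>0 .
\end{equation}
This is the only property of the protocols used to prove~\eqref{eq:diss}.

Let $\mathcal Y$ be the finite family of subspaces spanned by sets of directions. It contains $\{0\}$ and the tangent space $Y_m$ of $\X$, which has dimension $m$. Each $Y\in\mathcal Y$ consists of the vectors that sum to zero on every block of some partition of the strategies. A direction $d\notin Y$ joins two blocks, of sizes $n_1$ and $n_2$, say. Therefore
\begin{equation}\label{eq:dist}
\operatorname{dist}(d,Y)^2=1/n_1+1/n_2\geq4/n .
\end{equation}

\step{i} \emph{Gaps along subspaces.} Define $R_Y(x,g)\geq0$ by
\[
R_Y^2=\max_{y\in Y}\big\{f(x+y)-f(x)+g^Ty\big\}.
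\]
Let $y_Y$ be the unique maximizer. Put $p=\nabla f(x)+g$ and $p_Y=\nabla f(x+y_Y)+g$, so that $p_Y\perp Y$. By the envelope theorem, $R_Y^2$ is $C^1$, with
\[
\nabla_xR_Y^2=p_Y-p,\qquad\nabla_gR_Y^2=y_Y .
\]
The standard inequalities for strongly concave and for smooth concave functions, based at $x+y_Y$, give
\begin{equation}\label{eq:std}
|y_Y|\leq\sqrt{2/\mu}\,R_Y,\qquad|p_Y-p|\leq\sqrt{2L}\,R_Y .
\end{equation}
If $d\notin Y$ and $Y'=Y+\R d$, then strong concavity and~\eqref{eq:dist} give
\begin{equation}\label{eq:add}
R_{Y'}^2-R_Y^2\leq\frac{(d^Tp_Y)^2}{2\mu\operatorname{dist}(d,Y)^2}\leq\frac{n}{8\mu}(d^Tp_Y)^2 .
\end{equation}

\step{ii} \emph{The storage function.} Let $b_0=0$ and $b_k=M^{2k}$ for $k\geq1$. For $s>0$, set
\begin{align*}
\Psi_s(x,g)&=\min_{Y\in\mathcal Y}\big\{R_Y^2+s^2(b_m-b_{\dim Y})\big\},\\
\Phi(x,g)&=\frac1{2\sqrt L}\int_0^\infty\Psi_s(x,g)\,\frac{ds}{s^2}.
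\end{align*}
Since $0\leq\Psi_s\leq\min(R_{Y_m}^2,s^2b_m)$, the function $\Phi$ is finite, nonnegative and continuous.

Let $Y(s)$ be the first minimizer in a fixed ordering of $\mathcal Y$, and let $k(s)$ be its dimension. Comparing the minimizers at two values of $s$ shows that $k(s)$ is nondecreasing. Comparison with $\{0\}$ gives
\begin{equation}\label{eq:Rs}
R_{Y(s)}\leq sM^{k(s)} .
\end{equation}
On the set $\{s:k(s)=j\}$, the quantity $R_{Y(s)}$ equals the constant $r_j=\min_{\dim Y=j}R_Y$, and $s\geq r_j/M^j$ by~\eqref{eq:Rs}. This set thus contributes at most $M^j$ to $\int R_{Y(s)}s^{-2}ds$. Since $M\geq4$, for every $k\le m$ we get
\begin{equation}\label{eq:sum}
\int_{\{s:\,k(s)\leq k\}}R_{Y(s)}\frac{ds}{s^2}\leq\frac43M^k .
\end{equation}

\step{iii} We show that every direction $d$ with $d^Tp>0$ satisfies
\begin{equation}\label{eq:dir}
\int_0^\infty d^T\big(p_{Y(s)}-p\big)\frac{ds}{s^2}\leq-3\sqrt L .
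\end{equation}
Let $\Omega=\{s:d\notin Y(s)\}$. For $s\notin\Omega$ we have $0<R_{\R d}\leq R_{Y(s)}\leq sM^m$. Hence $\Omega$ contains all small $s$.

Take $s\in\Omega$, and write $Y=Y(s)$ and $k=k(s)$. Comparing $Y$ with $Y+\R d$ and using~\eqref{eq:add}, we obtain
\[
\tfrac12s^2M^{2k+2}\leq s^2(b_{k+1}-b_k)\leq\frac n{8\mu}(d^Tp_Y)^2 .
\]
By~\eqref{eq:K}, this means $|d^Tp_Y|\geq8\sqrt L\,sM^k$. On the other hand, \eqref{eq:std} and~\eqref{eq:Rs} give
\[
|d^T(p_Y-p)|\leq2\sqrt L\,R_Y\leq2\sqrt L\,sM^k .
\]
Since $d^Tp>0$, it follows that $d^Tp\geq6\sqrt L\,sM^k$.

In particular, $s^*=\sup\Omega$ is finite. Let $k^*=\max_{s\in\Omega}k(s)$. Monotonicity of $k(\cdot)$ yields $d^Tp\geq6\sqrt L\,s^*M^{k^*}$.

Outside $\Omega$, the integrand in~\eqref{eq:dir} is $-d^Tp/s^2$. That part of the integral is at most $-d^Tp/s^*\leq-6\sqrt LM^{k^*}$. By~\eqref{eq:sum}, the part over $\Omega$ is at most $\frac83\sqrt LM^{k^*}$. Adding the two proves~\eqref{eq:dir}.

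\step{iv} \emph{The dissipation inequality.} For fixed $s$, the function $\Psi_s(x(t),g(t))$ is a minimum of finitely many locally absolutely continuous functions. At almost every $t$, its derivative is that of any active one, namely
\[
\big(p_{Y(s)}-p\big)^T\dot x+y_{Y(s)}^T\dot g .
\]
By~\eqref{eq:std} and~\eqref{eq:sum}, this expression is absolutely integrable against $s^{-2}\,ds\,dt$ on bounded time intervals. Fubini's theorem therefore applies.

By~\eqref{eq:cone} and~\eqref{eq:dir}, the $s$-integral of the first term is at most $-3\sqrt L\sum_da_d\leq-2\sqrt L|\dot x|$. That of the second is at most $\frac43\sqrt{2/\mu}\,M^m|\dot g|\leq2\sqrt L\,K|\dot g|$. Dividing by $2\sqrt L$ gives~\eqref{eq:diss}.

\step{v} \emph{Consequences.} Under the hypothesis of (ii), \eqref{eq:diss} bounds $(1-K\ell)\int_0^t|\dot x|$ uniformly in $t$. So $x$ and $g$ have finite total variation, and $(x,p)$ converges. Then $\dot x=\V(x,p)$ converges as well, necessarily to zero. Nash stationarity gives (ii).

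In (i), the game is strongly contractive because $\ell<1/K<\mu$. Let $x^*$ be its equilibrium. With $g=\F(x)-\nabla f(x)$ we have $|\dot g|\leq\ell|\dot x|$, so (ii) shows that every solution converges to $x^*$. Put $\varphi(x)=\Phi(x,\F(x)-\nabla f(x))$. Then~\eqref{eq:diss} gives
\[
\sup_t|x(t)-x^*|\leq\int_0^\infty|\dot x|\leq\frac{\varphi(x(0))-\varphi(x^*)}{1-K\ell}.
\]
Lyapunov stability follows from the continuity of $\varphi$. $\blacksquare$

\end{document}
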